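# An O(mn) iteration bound for the LP-Newton method with a rescaled objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara, Mizuno and Shi solve a standard form linear program with $m$ equations and $n$ variables, given an upper bound on its optimal value, by projecting repeatedly onto a convex cone. They bound the number of projections by the number of faces of the cone.

We add one step to their method: after each projection, the objective is given a weight computed from that projection. In exact arithmetic, the resulting method stops after at most $24(m+1)(n+1)+2$ projections for all real data. For $3\le m\le n$, this order is optimal among all rules that choose the weight as a continuous function of the data and the earlier projections. Without rescaling, the worst case is $\Theta(n^{\lfloor m/2\rfloor})$ for each fixed $m\ge2$. These bounds count projections, not the work inside them.

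**Keywords:** Linear programming, LP-Newton method, strongly polynomial iteration bound

## 1 Introduction

The LP-Newton method of Fujishige et al. [6] solves a linear programming problem (LP) with bounded variables through projections onto a zonotope. It was proposed as a route to a strongly polynomial algorithm. Kitahara, Mizuno and Shi [7] give a version for standard form LPs, called LPS-Newton method, which projects onto a cone. Their main theorem bounds the number of iterations by the number of faces of that cone, which can be exponential.

Later bounds depend on the input length. Kitahara and Sukegawa [8] add a binary search and obtain, for integer data, a number of projections linear in the input length. Li, Matsuno and Shi [10] prove a weakly polynomial bound for a polar version with rational data. For real data their bound is again a count of subsets of generators. By other means, LP reduces to one nearest point problem on a different polytope [5], and a strongly polynomial algorithm for LP was recently given by OpenAI (2026); see [11] for an account and a faster version. These two results do not bound the iterations of the LP-Newton method, and our proofs do not use them.

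In this paper, we let LPS-Newton method rescale the objective between iterations. With a suitable rule, which costs $O(\log(m+1))$ arithmetic operations per iteration, the number of faces is replaced by $O(mn)$ for arbitrary real data (Theorem 1). The same holds for the zonotope version (Corollary 1). Two lower bounds complement this. Some change to the method is necessary, because for each fixed $m\ge2$ the original method attains the order of the largest possible number of faces (Theorem 2). For $3\le m\le n$, every continuous rescaling rule needs $\Omega(mn)$ iterations on some LP (Theorem 3).

Several ingredients come from earlier work. Weighting the objective direction was suggested by Fujishige and is tested in [10, Section 5]. Repeated squaring of a parameter is used by Vavasis and Ye [16]. Bounding Newton steps by the length of a rapidly decreasing sequence goes back to Radzik [15]. Our Lemma 4 is a pigeonhole argument in the style of Siegel's lemma, related to the witness theorem in [4]. The closest use of such counting is the bound on dissociated sets of minors in OpenAI's algorithm (see [11, Section 4.2]), which carries a logarithmic factor. We avoid that factor by using powers higher than two.

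## 2 LP, convex cone, and weighted projection

### 2.1 Convex cone and LPS-Newton method

Let $m,n\ge1$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study

$$\max\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{1}$$

The columns of $A$ are $a_1,\dots,a_n$, and no rank assumption is made. The optimal value is $v^*$, with $v^*=-\infty$ if (1) is infeasible. Put

$$\bar K=\{(Ax,\,c^Tx)\mid x\ge0\}\subset\mathbb R^{m+1}.$$

Solving (1) means finding the highest point of $\bar K$ on the line $\{(b,\gamma)\mid\gamma\in\mathbb R\}$. LPS-Newton method starts with $\gamma_0\ge v^*$. It projects the target $(b,\gamma_k)$ onto $\bar K$, and moves the target to the point where the resulting supporting hyperplane meets the line.

By [7, Theorem 1], the number of iterations does not exceed the number of faces of $\bar K$. Modulo its lineality space, $\bar K$ is a cone over a polytope of dimension at most $m$ with at most $n$ vertices. For fixed $m\ge2$, such a polytope has $O(n^{\lfloor m/2\rfloor})$ faces by the upper bound theorem [13].

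### 2.2 Weighted projection and quadratic penalty

Replacing $c$ by $wc$ with $w>0$ does not change the optimal solutions of (1). For the rescaled LP, the projection of the target $(b,w\gamma)$ is found by solving

$$\min\ \|b-Ax\|^2+w^2(\gamma-c^Tx)^2\quad\text{subject to}\quad x\ge0. \tag{2}$$

This is a nearest point problem of the same size as before, so Wilhelmsen's algorithm [17] still applies. For a solution $\hat x$, put $r=b-A\hat x$ and $\mu=w^2(\gamma-c^T\hat x)$. The optimality condition is

$$(A^Tr+\mu c)^T(x-\hat x)\le0\quad\text{for all }x\ge0, \tag{3}$$

or equivalently

$$A^Tr+\mu c\le0,\qquad \hat x^T(A^Tr+\mu c)=0. \tag{4}$$

This is also the optimality condition of the penalty problem

$$Q(\mu):\qquad\min\ \tfrac12\|b-Ax\|^2-\mu c^Tx\quad\text{subject to}\quad x\ge0,$$

a connection familiar from Morrison's least squares method [14]. The objective of $Q(\mu)$ is a strictly convex function of $Ax$ plus a linear term. Hence all solutions have the same $Ax$ and, when $\mu>0$, the same $c^Tx$.

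## 3 Rescaled LPS-Newton method

### 3.1 Statement of the algorithm

Iteration $k$ below is one iteration of LPS-Newton method for the objective $w_kc$. All computations are exact.

**Rescaled LPS-Newton method**

**Input:** $A$, $b$, $c$ and a real number $\gamma_0\ge v^*$.

**Output:** an optimal solution of (1), or the statement that (1) is infeasible.

**Step 1:** Choose $w_0>0$ and put $k=0$.

**Step 2:** Find a solution $x_k$ of (2) with $(w,\gamma)=(w_k,\gamma_k)$. Put
$$r_k=b-Ax_k,\qquad \zeta_k=c^Tx_k,\qquad \mu_k=w_k^2(\gamma_k-\zeta_k).$$

- **(C1)** If $r_k=0$ and $\mu_k\ge0$, return $x_k$ and stop.
- **(C2)** If (C1) fails and $\mu_k\le0$, report infeasibility and stop.

**Step 3:** Put $\gamma_{k+1}=\zeta_k-\|r_k\|^2/\mu_k$ and choose $w_{k+1}>0$. Return to Step 2 with $k+1$ in place of $k$.

An iteration is *nonterminal* if it reaches Step 3, that is, if $r_k\ne0$ and $\mu_k>0$. The choice $w_k=1$ for all $k$ gives the method of [7]. We propose the following *power rule*, where $q\ge2$ is an integer:

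$$w_0=1,\qquad w_{k+1}=(\mu_k/D)^q,\qquad D=2(\|b\|_1+|\gamma_0|). \tag{5}$$

If $D=0$, then (C1) holds at iteration 0 and no division occurs. As in [7], the assumption $\gamma_0\ge v^*$ is needed only to justify the output when the method stops at iteration 0. The iteration bounds hold for every $\gamma_0$.

### 3.2 Proof of the iteration bound

The first lemma carries the correctness argument of [7] over to arbitrary weights.

**Lemma 1** *If iteration $k$ is nonterminal, then $v^*\le\gamma_{k+1}<\zeta_k<\gamma_k$. If the method stops at iteration $k$ and $\gamma_k\ge v^*$, its output is correct.*

**Proof:** For a feasible $x$ we have $A(x-x_k)=r_k$, so (3) gives

$$\|r_k\|^2+\mu_k(c^Tx-\zeta_k)\le0. \tag{6}$$

If $\mu_k>0$, then $c^Tx\le\zeta_k-\|r_k\|^2/\mu_k$. This proves the first statement, and it shows that $x_k$ is optimal when $r_k=0$.

If $\mu_k=0$ and $r_k=0$, then $x_k$ is feasible with value $\gamma_k\ge v^*$. If $\mu_k=0$ and $r_k\ne0$, no $x$ satisfies (6). If $\mu_k<0$, then (6) gives $c^Tx\ge\zeta_k>\gamma_k\ge v^*$, which is impossible for a feasible $x$. ■

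**Lemma 2** *If iteration $k$ is nonterminal and $w_k\le1$, then $\mu_k\le w_kD/2$.*

**Proof:** Taking $x=0$ in (3) gives $\|r_k\|^2-\mu_k\zeta_k\le r_k^Tb$. We add $\mu_k\gamma_k$ and use $\gamma_k\le\gamma_0$ to get

$$\|r_k\|^2+(\mu_k/w_k)^2\le r_k^Tb+(\mu_k/w_k)(w_k\gamma_0).$$

By the Cauchy–Schwarz inequality, $\mu_k/w_k\le\|(r_k,\mu_k/w_k)\|\le\|(b,w_k\gamma_0)\|\le D/2$. ■

The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative. We call a number $\beta>0$ *critical* if

$$\beta=F(A,b,c)/G(A,b,c)$$

for integer polynomials $F$ and $G$ of norm at most $(m+1)^{2m+2}$ with $\deg F\le2m+2$, $\deg G\le2m+1$ and $G(A,b,c)\ne0$. The next lemma says that a Newton step passes a critical number, whatever the weights are.

**Lemma 3** *If iterations $k$ and $k+1$ are nonterminal, the closed interval with endpoints $\mu_k$ and $\mu_{k+1}$ contains a critical number.*

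**Proof:** By Carathéodory's theorem, there is $x'\ge0$ with $Ax'=Ax_k$ whose support $J$ lies in that of $x_k$ and indexes linearly independent columns of $A$. By (4), both $x_k$ and $x'$ solve $Q(\mu_k)$.

Put $B=A_J^TA_J$. If $J$ is empty, we use the usual conventions, including $\det B=1$. Define $x(\mu)$ to be zero outside $J$, and put

$$x_J(\mu)=B^{-1}(A_J^Tb+\mu c_J),\qquad r(\mu)=b-Ax(\mu).$$

Then $A_J^Tr(\mu)+\mu c_J=0$ for every $\mu$, and $x(\mu_k)=x'$. Thus $x(\mu)$ solves $Q(\mu)$ whenever the affine functions

$$x_j(\mu)\quad(j\in J),\qquad -a_j^Tr(\mu)-\mu c_j\quad(j\notin J) \tag{7}$$

are all nonnegative. They are nonnegative at $\mu_k$.

Suppose that they are also nonnegative at $\mu_{k+1}$. By Section 2.2, $\zeta_i=c^Tx(\mu_i)$ for $i=k,k+1$. Let $g=A_JB^{-1}c_J$. Then

$$r(\mu)=r(0)-\mu g,\qquad g^Tr(0)=0,\qquad c^Tx(\mu)=b^Tg+\mu\|g\|^2.$$

It follows that

$$\gamma_{k+1}=b^Tg-\|r(0)\|^2/\mu_k\le b^Tg\le\zeta_{k+1},$$

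which contradicts $\mu_{k+1}>0$. Hence some function in (7) is negative at $\mu_{k+1}$. This function is not constant, and its zero $\beta$ lies in the stated interval.

It remains to show that $\beta$ is critical. Multiply the function by $\det B$. For $j\in J$, Cramer's rule gives the determinant of $B$ with one column replaced by $A_J^Tb+\mu c_J$. For $j\notin J$, the Schur complement formula gives, up to sign,

$$\det\begin{bmatrix}B&A_J^Tb+\mu c_J\\ a_j^TA_J&a_j^Tb+\mu c_j\end{bmatrix}.$$

By linearity in one column, either expression has the form $F-\mu G$, where $F$ and $G$ are signed determinants of order at most $m+1$. Their entries are polynomials of degree at most 2 and norm at most $m$, and one column of $G$ has degree 1. This gives the degree bounds, and the norms are at most $(m+1)!\,m^{m+1}\le(m+1)^{2m+2}$. Since the function is not constant, $G(A,b,c)\ne0$. ■

For real data, critical numbers can be arbitrarily small. They all depend on the same $O(mn)$ parameters, however, and this limits the length of a rapidly decreasing sequence of them.

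**Lemma 4** *Let $N\ge4$, $d\ge4$ and $q\ge2$ be integers. Let $F_i,G_i$ $(i=1,\dots,s)$ be integer polynomials in $N$ variables, of degree at most $d$ and norm at most $2^{N^2}$. Suppose that, at some $v\in\mathbb R^N$, the numbers $\theta_i=F_i(v)/G_i(v)$ are defined and positive, and satisfy*

$$\theta_1\le1/2,\qquad\theta_{i+1}\le\theta_i^{\,q}\quad(i<s).$$

*Then $s\le N(4+8\log_qd)$.*

**Proof:** We may assume that $t=s/N\ge1$. For $\alpha\in\{0,\dots,q-1\}^s$, write $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$. Order the $q^s$ vectors $\alpha$ by the value of $\sum_i\alpha_iq^{i-1}$. Passing to the next vector multiplies $\theta^\alpha$ by

$$\theta_i\prod_{j<i}\theta_j^{-(q-1)}=\theta_1\prod_{j<i}\frac{\theta_{j+1}}{\theta_j^{\,q}}\le\frac12$$

for some $i$. So each $\theta^\alpha$ exceeds the sum of all later ones, and the $2^{q^s}$ subset sums of these numbers are distinct.

Consider the integer polynomials

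$$\Pi_\alpha=\prod_{i=1}^sF_i^{\alpha_i}G_i^{\,q-1-\alpha_i}.$$

Since $\Pi_\alpha(v)=\theta^\alpha\prod_iG_i(v)^{q-1}$, their subset sums are distinct polynomials. Each sum has degree at most $sqd$, so it is described by $\binom{N+sqd}{N}$ coefficients. Each coefficient is an integer of absolute value at most $q^s2^{sqN^2}$, so it has at most $3q^s2^{sqN^2}\le2^{sq(N^2+2)}$ possible values. Comparing the two counts gives

$$q^s\le sq(N^2+2)\binom{N+sqd}{N}. \tag{8}$$

Since $N(N^2+2)\le3^N$ for $N\ge4$, we have $sq(N^2+2)\le(3tq)^N$. Since $tqd\ge8$, the binomial coefficient is at most $(e(1+tqd))^N\le(9e\,tqd/8)^N$. Taking $N$-th roots in (8) yields $q^t\le10\,d\,t^2q^2$.

Finally, $t^2\le5\cdot2^{t/2}\le5q^{t/2}$. Therefore $q^{t/2}\le50\,dq^2\le d^4q^2$, which is the claim. ■

**Theorem 1** *Let $d=2m+2$. For all real $A,b,c,\gamma_0$, the method with the power rule (5) stops after at most*

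$$8(m+1)(n+1)(1+2\log_qd)+2$$

*iterations. For $q=2m+2$, this is $24(m+1)(n+1)+2$.*

*If all entries of $A,b,c,\gamma_0$ are integers of absolute value at most $U$, where $U\ge1$, the number of iterations is also at most $3+\log_q\bigl(d\log_2(dU)\bigr)$.*

**Proof:** Suppose that iterations $0,\dots,I-1$ are nonterminal. It suffices to show that $I+1$ satisfies the bounds, and we may assume $I\ge2$. Put $\nu_k=\mu_k/D$ for $k<I$. By induction, Lemma 2 and (5) give $w_k\le1$ and

$$\nu_0\le1/2,\qquad\nu_{k+1}\le\nu_k^{\,q}. \tag{9}$$

By Lemma 3, there are critical numbers $\beta_0,\dots,\beta_{I-2}$ with

$$\nu_{k+1}\le\beta_k/D\le\nu_k.$$

Let $s=\lfloor I/2\rfloor$ and $\theta_i=\beta_{2i-2}/D$ for $i=1,\dots,s$. Then $\theta_1\le1/2$, and for $i<s$,

$$\theta_{i+1}\le\nu_{2i}\le\nu_{2i-1}^{\,q}\le\theta_i^{\,q}.$$

Regard $D$ and the entries of $A,b,c$ as $N=(m+1)(n+1)$ variables. Each $\theta_i$ has the form $F/(DG)$. The numerator and denominator have degree at most $d$ and norm at most $(m+1)^d\le2^{N^2}$. Lemma 4 gives $s\le N(4+8\log_qd)$, and the first bound follows from $I+1\le2s+2$.

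For integer data, write $\beta_{I-2}=F/G$. At the data we have $|F|\ge1$ and

$$D|G|\le dU\,(m+1)^dU^{d-1}\le(dU)^d.$$

By (9), $(dU)^{-d}\le\beta_{I-2}/D\le\nu_{I-2}\le2^{-q^{I-2}}$. This gives the second bound. ■

The argument also covers the zonotope setting of [6]. After a translation and the removal of fixed variables, the bounds there have the form $0\le x\le u$ with $u>0$.

**Corollary 1** *Replace $x\ge0$ by $0\le x\le u$ in (1) and (2). For all real data with $\gamma_0\ge v^*$, the power rule with $q=2m+2$ finds an optimal solution or detects infeasibility in $O(mn)$ iterations.*

**Proof:** Condition (3) now holds for all $x$ in the box, and it characterizes the solutions of $Q(\mu)$ over the box. Lemmas 1 and 2 use nothing else.

In Lemma 3, consider the points of the box that satisfy $Ax=Ax_k$ and agree with $x_k$ wherever $x_k$ is at a bound. Let $x'$ be a vertex of this polytope. It solves $Q(\mu_k)$, and $J=\{j\mid0<x'_j<u_j\}$ indexes independent columns. Fix the coordinates outside $J$ at their values in $x'$. The same calculation then applies with three changes:

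- $b$ is replaced by $b-\sum_{j\notin J}x'_ja_j$;
- $\sum_{j\notin J}c_jx'_j$ is subtracted from all objective and target values;
- the sign in (7) is reversed when $x'_j=u_j$.

The entries of $u$ are $n$ further variables. The bound on $\deg F$ becomes $2m+3$, and the bound on its norm is multiplied by $n+1$. The proof of Theorem 1 therefore applies with $N=(m+1)(n+1)+n$ and $d=2m+3$ in Lemma 4. ■

### 3.3 Proof of the lower bounds

We describe our examples by the dual polyhedron $P=\{y\in\mathbb R^m\mid A^Ty\ge c\}$. Each inequality of $P$ supplies one column of $A$ and one entry of $c$. We call (1) a *test problem* if $b$ is the first unit vector and one of these inequalities is $b^Ty\ge0$. A test problem is feasible, and its optimal value is finite if $P\neq\emptyset$. When a construction uses fewer than $m$ coordinates or $n$ inequalities, we add zero rows and repeat inequalities. The added coordinates are zero in the points $\hat y$ constructed below.

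**Lemma 5** *Suppose that iteration $k$ is reached on a test problem, and that $\hat y\in P$ satisfies $b^T\hat y<\gamma_k$. Put $\rho(y)=(w_k^{-2}+\|y\|^2)^{1/2}$. Then $\mu_k>0$, the point $y_k=-r_k/\mu_k$ lies in $P$, and*

$$\mu_k\rho(y_k)^2\le\gamma_k,\qquad \gamma_k-b^T\hat y\le\mu_k\rho(y_k)\rho(\hat y). \tag{10}$$

*In particular,*

$$\rho(y_k)\le\frac{\gamma_k}{\gamma_k-b^T\hat y}\,\rho(\hat y). \tag{11}$$

*If $b^Ty_k>0$, then iteration $k$ is nonterminal and $\gamma_{k+1}=b^Ty_k$.*

**Proof:** Weak duality gives $v^*<\gamma_k$, which excludes the case $r_k=0$, $\mu_k=0$. Since the problem is feasible, Lemma 1 excludes (C2). Thus $\mu_k>0$, and $y_k\in P$ by (4).

For $y\in P$ we have $(b-r_k)^Ty=x_k^TA^Ty\ge\zeta_k$, with equality at $y=y_k$ by (4). Hence

$$\gamma_k-b^Ty\le\gamma_k-\zeta_k-r_k^Ty=\mu_k(w_k^{-2}+y_k^Ty)\le\mu_k\rho(y_k)\rho(y),$$

with equality throughout at $y=y_k$. Together with $b^Ty_k\ge0$, this proves (10), and (11) follows. Finally, $b^Ty_k=\zeta_k-\|r_k\|^2/\mu_k$, and $b^Ty_k>0$ forces $r_k\ne0$. ■

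We first treat the original method. The example has a planar shadow that follows a hyperbola through many scales. It draws on the large shadows of Amenta and Ziegler [2] and the recursive use of the symmetries of a conic by Ben-Tal and Nemirovski [3]. Widely separated scales are used in a similar way against interior point methods in [1].

**Theorem 2** *For $2\le m\le n$, there is a rational instance with $-\infty<v^*<\gamma_0$ on which the method with $w_k\equiv1$ takes at least $\lfloor n/m\rfloor^{\lfloor m/2\rfloor}$ iterations. Hence, for each fixed $m\ge2$, its worst case is $\Theta(n^{\lfloor m/2\rfloor})$.*

**Proof:** Put $p=\lfloor m/2\rfloor$ and $\ell=\lfloor n/m\rfloor$. Define

$$M_0=1,\qquad\Lambda_t=6mM_{t-1}^2,\qquad M_t=M_{t-1}\Lambda_t^{\ell-1}\qquad(t=1,\dots,p).$$

The coordinates of $y$ are $\delta_t,h_t$ $(t=1,\dots,p)$, with $\delta_p$ placed first. Let $\delta_0=h_0=1$ be constants, and write $f_t(\tau)=\tau\delta_t+h_t/\tau$. Define $P$ by $\delta_p\ge0$ and

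$$f_t(\tau\Lambda_t^i)\ge f_{t-1}(\tau)\qquad(1\le t\le p,\ \ 0\le i<\ell,\ \ \tau\in\{1,M_{t-1}\}). \tag{12}$$

Since $M_0=1$, there are at most $(2p-1)\ell+1\le n$ inequalities.

Let $E_0=\{1\}$ and $E_t=\{\tau\Lambda_t^i\mid\tau\in E_{t-1},\ 0\le i<\ell\}$. By induction, $E_t$ consists of $\ell^t$ numbers in $[1,M_t]$, and consecutive ones have ratio at least $6m$. After multiplication by $\tau$, both sides of (12) are affine in $\tau^2$. So (12) holds on $P$ for all $\tau\in[1,M_{t-1}]$. Chaining these inequalities down to $f_0(1)=2$ gives

$$\sigma\delta_p+h_p/\sigma\ge2\qquad(y\in P,\ \sigma\in E_p). \tag{13}$$

For $\sigma=\Lambda_1^{i_1}\cdots\Lambda_p^{i_p}\in E_p$, put $\sigma_0=1$ and $\sigma_t=\sigma_{t-1}\Lambda_t^{i_t}$. Define $\hat y(\sigma)$ by $(\delta_t,h_t)=(1/\sigma_t,\sigma_t)$. With $\phi(z)=z+1/z$, inequality (12) at this point reads

$$\phi(z\Lambda_t^{i-i_t})\ge\phi(z),\qquad z=\tau/\sigma_{t-1}\in[1/M_{t-1},M_{t-1}].$$

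For $i=i_t$ this is an equality. For $i\ne i_t$, the argument on the left lies outside $[1/M_{t-1},M_{t-1}]$, so the inequality holds again. Thus $\hat y(\sigma)\in P$. Also $b^T\hat y(\sigma)=1/\sigma$ and $\rho(\hat y(\sigma))\le\sqrt{1+m\sigma^2}\le m\sigma$.

List $E_p$ as $1=\sigma^{(0)}<\sigma^{(1)}<\cdots$, and take $\gamma_0=2$. Suppose that iteration $k\le\ell^p-2$ is reached with $\gamma_k\ge3/(2\sigma^{(k)})$, as is true for $k=0$. By (11) with $\hat y=\hat y(\sigma^{(k)})$,

$$\|y_k\|\le3m\sigma^{(k)}\le\sigma^{(k+1)}/2.$$

Now (13) with $\sigma=\sigma^{(k+1)}$ gives $b^Ty_k\ge3/(2\sigma^{(k+1)})$. By Lemma 5, iteration $k$ is nonterminal and the hypothesis holds for $k+1$. So iteration $\ell^p-1$ is reached. The matching upper bound was recalled in Section 2.1. ■

Next we allow the weights to vary. For given $m$ and $n$, a *continuous rule* is a sequence of positive continuous functions $\Phi_0,\Phi_1,\dots$ that determine the weights by

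$$w_k=\Phi_k(A,b,c,\gamma_0;\ r_0,\mu_0,\dots,r_{k-1},\mu_{k-1}).$$

Here $\Phi_k$ is defined for all real data, all $r_i\in\mathbb R^m$ and all $\mu_i>0$. The earlier weights, targets and projection points are continuous functions of these arguments, so the rule may use them too. Every fixed schedule of weights is a continuous rule. So is (5), since by Lemma 2 it can be written as $w_{k+1}=(\mu_k/\max\{\mu_k,D\})^q$.

The next example has $\Omega(mn)$ scales, each of which can be made arbitrarily large after the earlier ones are fixed. The device of sharing auxiliary variables among blocks of vertices is adapted from the extended formulations of Kwan, Sauermann and Zhao [9], who build on an idea of Shitov.

**Theorem 3** *Let $3\le m\le n$ and $n\ge8$. For every continuous rule, there is a rational instance with $-\infty<v^*<\gamma_0$ on which the method takes more than $\lfloor m/3\rfloor\lfloor n/8\rfloor$ iterations.*

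**Proof:** Put $p=\lfloor m/3\rfloor$, $\ell=\lfloor n/8\rfloor$, $\kappa=p\ell$ and $C=4(\kappa+1)$. Let $b$ be the first unit vector, and let $\gamma_0=\kappa+1$.

*The scales.* Put $T_{-1}=1$. For $k=0,\dots,\kappa-1$ in turn, let $\omega_k>0$ be the minimum of $\Phi_k$ on the compact set where $b$ and $\gamma_0$ are as above, all entries of $A$ and $c$ lie in $[-1,1]$, and

$$\|r_i\|\le C,\qquad T_i^{-2}\le\mu_i\le C \tag{14}$$

for all $i<k$. Then put

$$R_k=2\kappa T_{k-1}^2,\qquad T_k=\lceil C(1/\omega_k+2R_k)\rceil,\qquad\varepsilon_k=\kappa-k.$$

These numbers depend only on $m$, $n$ and the rule. They satisfy $1\le T_{k-1}\le R_k\le T_k$.

*The polyhedron.* Divide $\{0,\dots,\kappa-1\}$ into the blocks $I_i=\{ip,\dots,ip+p-1\}$, $i=0,\dots,\ell-1$. For $k\in I_i$, put

$$j(k)=k-ip,\qquad\alpha_k=\frac{2T_{ip-1}}{R_k},\qquad\psi_k(\xi,\eta)=\alpha_k(\varepsilon_k-\xi+\eta R_k).$$

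To block $i$ we attach the rectangle

$$W_i=[\varepsilon_{ip+p-1},\,\varepsilon_{ip}]\times[1/T_{ip+p-1},\,1/T_{ip}].$$

The coordinates are $y=(\delta,h,\lambda_0,\dots,\lambda_{p-1})$. Define $P$ by $\delta\ge0$, $\lambda\ge0$ and

$$\delta-\xi+\eta h\ge\sum_{l\in I_i}\psi_l(\xi,\eta)\,\lambda_{j(l)} \tag{15}$$

for every $i$ and every corner $(\xi,\eta)$ of $W_i$. This uses $p+2\le m$ coordinates and at most $p+1+4\ell\le n$ inequalities. We divide each inequality (15) by a large integer, so that all entries of $A$ and $c$ lie in $[-1,1]$.

*Valid inequalities.* Both sides of (15) are affine in $(\xi,\eta)$, so (15) holds on $P$ for every $(\xi,\eta)\in W_i$. For $k\in I_i$, take $(\xi,\eta)=(\varepsilon_k,1/T_k)$. Then every $\psi_l(\xi,\eta)$ is nonnegative: for $l\le k$ we have $\varepsilon_l\ge\varepsilon_k$, and for $l>k$ we have $R_l/T_k\ge2\kappa$. Hence

$$\delta\ge\varepsilon_k-h/T_k\qquad(y\in P,\ 0\le k<\kappa). \tag{16}$$

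*Feasible points.* Define $\hat y_k$ by $\delta=\varepsilon_k$, $h=R_k$ and $\lambda_{j(k)}=1/\alpha_k$, with all other coordinates zero. Since $\varepsilon_k$ and $1/\alpha_k$ are at most $R_k/2$, we have $\|\hat y_k\|\le2R_k$. We claim that $\hat y_k\in P$.

At $\hat y_k$, inequality (15) for block $i$ reads $\psi_k(\xi,\eta)\ge\psi_l(\xi,\eta)$, where $l$ is the index in $I_i$ with $j(l)=j(k)$. If $k\in I_i$, this is an equality. For the other cases, note that on $W_i$,

$$\psi_l(\xi,\eta)=2T_{ip-1}\Bigl(\frac{\varepsilon_l-\xi}{R_l}+\eta\Bigr)\le2T_{ip-1}\frac{p}{R_{ip}}\le\frac1{T_{ip-1}}\le1.$$

If $k$ is in an earlier block, then $\varepsilon_k-\xi\ge1$, and so

$$\psi_k(\xi,\eta)\ge\alpha_k\ge1/R_k\ge1/T_{ip-1}.$$

If $k$ is in a later block, put $T=T_{ip+p-1}$. Then $\alpha_kR_k\ge2T$ and $R_k\ge2\kappa T$, and so

$$\psi_k(\xi,\eta)=\alpha_kR_k\Bigl(\eta-\frac{\xi-\varepsilon_k}{R_k}\Bigr)\ge2T\Bigl(\frac1T-\frac1{2T}\Bigr)=1.$$

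This proves the claim. In particular, $0\le v^*\le\varepsilon_0<\gamma_0$.

*The iterates.* Suppose that iteration $k<\kappa$ is reached with $\gamma_k\ge\varepsilon_k+1/2$, and that (14) holds for all $i<k$. This is true for $k=0$. Then $w_k\ge\omega_k$, so

$$\rho(\hat y_k)\le1/\omega_k+2R_k\le T_k/C.$$

Since $\gamma_k\le\kappa+1$, inequality (11) gives $\rho(y_k)\le T_k/2$. By (16), $b^Ty_k\ge\varepsilon_k-1/2\ge1/2$. By Lemma 5, iteration $k$ is nonterminal and $\gamma_{k+1}\ge\varepsilon_k-1/2$, which is the required bound for $k+1$.

It remains to verify (14) for $i=k$. The second inequality in (10) gives $1/2\le\mu_kT_k^2/2$. The first, together with $\rho(y_k)\ge\|y_k\|\ge1/2$, gives $\mu_k\le C$ and $\|r_k\|\le\mu_k\rho(y_k)\le C$. This completes the induction, so iterations $0,\dots,\kappa-1$ are all nonterminal. ■

Some restriction on the rule is needed in Theorem 3. An instance has only finitely many critical numbers. If a constant weight $w\le1$ makes $wD/2$ smaller than all of them, the method stops within two iterations by Lemmas 2 and 3. This is a form of the exact regularization of Mangasarian and Meyer [12]. For integer data, such a weight can be computed from $m$ and $U$. Theorem 3 shows that, in general, no continuous function of real data provides one.

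### 3.4 A comparison with the original method

- **Work per iteration:** Both methods project one point onto a cone with $n$ generators in $\mathbb R^{m+1}$. Computing the weight in (5) takes $O(\log q)$ further operations, and only the last coordinates of the generators and the target are rescaled.

- **Worst case:** The original method needs $\Theta(n^{\lfloor m/2\rfloor})$ iterations for fixed $m\ge2$. The power rule with $q=2m+2$ needs $\Theta(mn)$ for $3\le m\le n$, with absolute constants.

- **Number of faces:** The argument of [7] survives rescaling: for any weights, there are at most as many nonterminal iterations as faces of $\bar K$. Indeed, suppose that $j<k$ are nonterminal and that $(Ax_j,\zeta_j)$ and $(Ax_k,\zeta_k)$ lie in the relative interior of the same face. The supporting hyperplanes with normals $(r_j,\mu_j)$ and $(r_k,\mu_k)$ then contain both points. Put $y_i=-r_i/\mu_i$, so that $Ax_i=b+\mu_iy_i$ and, by (4), $b^Ty_i=\gamma_{i+1}$. We obtain
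$$\zeta_k=\gamma_{j+1}+\mu_ky_j^Ty_k,\qquad\zeta_j=\gamma_{k+1}+\mu_jy_j^Ty_k.$$
By Lemma 1, the first equation makes $y_j^Ty_k$ negative and the second makes it positive, a contradiction.

## 4 Conclusion

Rescaling the objective reduces the iteration bound of LPS-Newton method from the number of faces of a cone to $O(mn)$, for all real data. For $3\le m\le n$, no continuous rescaling rule achieves a smaller order. Without rescaling, the worst-case order given by the face bound is attained for each fixed $m\ge2$.

Our results count exact projections. They do not bound the work of Wilhelmsen's algorithm within a projection, and very small weights may cause difficulty in floating point arithmetic. An analysis with inexact projections remains to be done.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

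[2] N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223 (1999) 57–90.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001) 193–205.

[4] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[5] J. A. De Loera, J. Haddock and L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM Journal on Computing* 49 (2020) 138–169.

[6] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* 10 (2009) 193–205.

[7] T. Kitahara, S. Mizuno and J. Shi, The LP-Newton method for standard form linear programming problems, Technical Report 2013-1, Department of Industrial Engineering and Management, Tokyo Institute of Technology, 2013.

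[8] T. Kitahara and N. Sukegawa, A simple projection algorithm for linear programming problems, *Algorithmica* 81 (2019) 167–178.

[9] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

[10] Y. Li, Y. Matsuno and J. Shi, Row-polar LP-Newton for linear programming with corral repair, arXiv:2609.13755, 2026.

[11] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[12] O. L. Mangasarian and R. R. Meyer, Nonlinear perturbation of linear programs, *SIAM Journal on Control and Optimization* 17 (1979) 745–752.

[13] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970) 179–184.

[14] D. D. Morrison, Optimization by least squares, *SIAM Journal on Numerical Analysis* 5 (1968) 83–88.

[15] T. Radzik, Newton's method for fractional combinatorial optimization, *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.

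[16] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74 (1996) 79–120.

[17] D. R. Wilhelmsen, A nearest point algorithm for convex polyhedral cones and applications to positive linear approximation, *Mathematics of Computation* 30 (1976) 48–57.
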